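# Polynomial-time diploid haplotype assembly with optimal local phasing error, up to a constant factor in coverage, on every read layout

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Guarantees on the accuracy of efficient haplotype assembly usually assume that the reads sample the SNPs uniformly or in a regular pattern. Real libraries have uneven coverage and mix reads of different kinds. We ask how much accuracy is lost to computational limits when the layout of the reads is arbitrary.

**Results:** We consider diploids with heterozygous biallelic SNPs and independent sequencing errors of known rate $p\le1/4$. Accuracy is measured by the local phasing error, which counts misphased SNPs within the positions covered by each read. We give a randomized polynomial-time algorithm and a lower bound for all methods. On every layout, the two bounds are the same sum over minimum cuts, up to absolute constants in the exponent and in front. Hence, if each read is sequenced a constant number of times, the expected error per entry of the algorithm is at most that of the Bayes-optimal method on the original reads. If every bipartition of the SNPs is spanned by $\lambda$ reads, with $\lambda$ above an absolute constant, its expected minimum error correction score is within a factor $1+p^{\Omega(\lambda)}$ of the expected optimum. For ploidy three or more, no such accuracy guarantee is possible unless NP = RP.

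**Conclusion:** In this model, efficient local phasing of a diploid costs at most a constant factor in coverage, whatever the layout. For worst-case polyploids, no constant factor suffices unless NP = RP.

**Keywords:** Haplotype assembly, Minimum error correction, Synchronization, Spanning tree packing

## Background

Haplotype assembly recovers the alleles on each copy of a chromosome from noisy reads of unknown origin. The standard objective is the minimum error correction (MEC) score [1]. Minimizing it is NP-hard, and the Unique Games Conjecture rules out any constant-factor approximation [2]. A recent preprint proves NP-hardness of constant-factor approximation for the underlying Min-UnCut problem [3]. These results rely on adversarial errors, so they leave open what can be done when the errors are random.

Hashemi, Zhu and Vikalo [4] took up this question with AltHap, a tensor decomposition method. They gave bounds on its expected MEC score and correct phasing rate (CPR). Their analysis assumes uniformly sampled entries, an incoherent haplotype matrix, and a number of SNPs per read that grows with the coverage. The fosmid and paired-end reads on which they tested the method are far from uniformly sampled. This gap motivates the present work.

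The coverage needed for exact assembly is known for particular random layouts [5–7]. For general measurement graphs, minimum cuts give conditions for exact recovery by maximum likelihood [8], which is not an efficient method. When exact recovery is impossible, exponentially small error rates are known for random graphs [9]. Globerson et al. [10] formulated approximate recovery on general graphs and gave an efficient algorithm, optimal up to constants, for grids.

The closest efficient results on arbitrary graphs come from semi-random models. Kolla, Makarychev and Makarychev [11] satisfy most constraints of a noisy unique game when the average degree is large enough. Makarychev, Makarychev and Vijayaraghavan [12] find a correlation clustering of cost $(1+\delta)\mathrm{OPT}+O_\delta(m\log^3m)$ on $m$ vertices. Their model is more general than ours, but the additive term exceeds the size of the data when the coverage is constant.

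In this paper we determine the best local phasing error of a diploid on every layout, up to constants in the exponent and in front, and we attain it in polynomial time. We assume heterozygous biallelic SNPs and independent errors of known rate at most $1/4$. We assume nothing about read lengths, expansion or evenness of coverage. We also obtain bounds on the MEC score and the CPR, and we show that the main result fails for polyploids unless NP = RP.

## Methods

### Problem formulation

A diploid with $m$ heterozygous biallelic SNPs has haplotypes $\mathbf h$ and $-\mathbf h$, where $\mathbf h\in\{\pm1\}^m$. Read $i$ has origin $u_i\in\{\pm1\}$ and covers a set $\Omega_i\subseteq[m]$ of at least two SNPs. The *layout* is the arbitrary list $\Omega_1,\dots,\Omega_n$, and $|\Omega|=\sum_i|\Omega_i|$. We observe
$$R_{ij}=u_ih_j\xi_{ij},\qquad j\in\Omega_i ,$$
where the signs $\xi_{ij}$ are independent and equal $-1$ with known probability $p\in(0,1/4]$.

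For $S\subseteq[m]$, let
$$\Delta(S)=\sum_i\min\{|\Omega_i\cap S|,\ |\Omega_i\setminus S|\}.$$
Suppose that an estimate $\mathbf g\in\{\pm1\}^m$ differs from $\mathbf h$ exactly on $S$. Its *local phasing error*, correct phasing rate and MEC score are
$$\mathrm{err}(\mathbf g)=\Delta(S),\qquad \mathrm{CPR}(\mathbf g)=1-\frac{\min\{|S|,m-|S|\}}m,$$
$$\mathrm{MEC}(\mathbf g)=\sum_i\min_{u=\pm1}|\{j\in\Omega_i:R_{ij}\ne ug_j\}|.$$
Thus $1-\mathrm{err}/|\Omega|$ is the CPR evaluated on each $\Omega_i$ and averaged with weights $|\Omega_i|$. If every two consecutive SNPs share a read, the number of switch errors is at most $2\,\mathrm{err}$. We write OPT for the minimum MEC score over $\{\pm1\}^m$.

**Definition 1** The *linkage* of distinct SNPs $j,j'$ is $\lambda(j,j')=\min\{\Delta(S):j\in S,\ j'\notin S\}$. For $a>0$, let
$$\Phi(a)=\sum_i\frac1{|\Omega_i|}\sum_{\substack{j,j'\in\Omega_i\\ j\ne j'}}p^{\,a\lambda(j,j')},$$
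where the inner sum is over ordered pairs.

The linkage is the size of a minimum cut between $j$ and $j'$ in the read–SNP incidence graph.

### The RelayHap algorithm

The algorithm, which we call RelayHap, turns the reads into noisy signs on the edges of a graph. It then *settles* the edges, that is, assigns each a much more reliable sign. Edges settled in one round carry phase information for the next round.

**Step 1: from reads to a graph.** There is an absolute constant $d$ with the following property [13]. For every $L\ge2$, one can efficiently construct a loopless multigraph on $L$ vertices, of maximum degree at most $d$, in which every set $S$ has at least $\min\{|S|,L-|S|\}$ boundary edges.

Place such an expander on each $\Omega_i$ by a uniformly random bijection. Repeat each edge $b=\lfloor\log_3\frac{1-p}p\rfloor\ge1$ times. The union is a multigraph $G=(V,E)$ on $V=[m]$, whose edge boundaries satisfy
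$$b\,\Delta(S)\le|\partial S|\le bd\,\Delta(S).\tag{1}$$
Lemma 1 converts the reads into observations
$$y_e=h_jh_{j'}\xi_e,\qquad e=jj'\in E,\tag{2}$$
where the signs $\xi_e$ are independent and their common mean $\theta>0$ is an absolute constant.

The remaining steps use the constants
$$\mu=\frac\theta{16},\quad D=\Big\lceil\frac{192^2}{\theta^2}\Big\rceil,\quad A=\frac{2048}\theta+5,\quad M=6D\lceil32\ln(4A)\rceil,\quad B=\lceil1+2\log_2A\rceil .$$

**Step 2: levels.** Put $r_0=0$ and $r_i=B^{i-1}$ for $i\ge1$. For $i\geq1$, let $\mathcal P_i$ be the partition of $V$ into maximal sets that induce $2Mr_i$-edge-connected subgraphs, with singletons allowed. These partitions are nested and are found by repeated minimum cuts.

Let $E_i$ consist of the edges that lie within a part of $\mathcal P_i$ but not within a part of $\mathcal P_{i+1}$. Let $E_0$ consist of the edges joining different parts of $\mathcal P_1$.

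By the theorem of Nash-Williams and Tutte [14], a $2t$-edge-connected multigraph has $t$ edge-disjoint spanning trees. They can be found in polynomial time [15]. Fix $Mr_i$ such trees in each nonsingleton part of $\mathcal P_i$.

**Step 3: settling.** Process the levels $i\ge1$ in decreasing order. In each nonsingleton part of $\mathcal P_i$, run $r_i$ rounds of Algorithm 1 with its $t=Mr_i$ trees. Then settle the remaining edges of the part arbitrarily. Write $\sigma_e$ for the settled sign of $e$. We call it *wrong* if $\sigma_e\ne h_jh_{j'}$, where $e=jj'$.

> **Algorithm 1** One settling round
>
> Let $U$ be the set of unsettled edges of the part.
>
> 1. If $|U|<t/2$, choose uniformly one of the trees that avoid $U$. Settle each edge of $U$ by the product of $\sigma$ along its tree path, and stop.
> 2. Otherwise choose uniformly one of the trees $T$ with $|T\cap U|\le2|U|/t$.
> 3. In each component of the forest $T\setminus U$, take a closed walk that traverses every edge twice. List the ends of edges of $U$ in the order in which the walk first reaches their vertices. Cut the list into consecutive groups of $t$ ends, the last possibly smaller. The *root* of a group is the vertex of its first end. Connect each end to its root along the walk.
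> 4. Let $Q$ be the multigraph, possibly with loops, whose vertices are the groups and whose edges are $U$. For $e\in U$, let $\pi_e$ be the product of $\sigma$ along the connecting walks of its two ends. Put $y'_e=\pi_ey_e$.
> 5. Apply the vote below to $Q$ and $y'$, with $s=t/(6D)$. Settle each selected edge $e$ by $\sigma_e=\pi_e\operatorname{sign}\bar z_e(y')$.

*The vote.* Let $\mathcal K\subset[-1,1]^U$ be the convex set of vectors $z$ with $z_{gg'}=\langle v_g,v_{g'}\rangle$, where the $v_g$ are unit vectors indexed by the vertices of $Q$. For a partition $U=U_1\cup\dots\cup U_s$, define
$$z^l(y)=\arg\max_{z\in\mathcal K}\Big\{s\sum_{e\in U_l}y_ez_e-\mu\|z\|_2^2\Big\},\qquad \bar z=\frac1s\sum_{l=1}^sz^l.\tag{3}$$
The partition and a selected set $F\subseteq U$ with $|F|\ge|U|/2$ are chosen by simulation, without looking at the observations. The rule is given in Lemma 2.

**Step 4: rounding.** For $i\ge1$, give the edges of $E_i$ weight $\omega_e=2^{r_i/4}$. Find unit vectors $v_j$ that minimize
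$$\sum_{e=jj'\notin E_0}\omega_e\,\frac{1-\sigma_e\langle v_j,v_{j'}\rangle}2 .\tag{4}$$
Output $\hat h_j=\operatorname{sign}\langle v_j,\mathbf w\rangle$, where $\mathbf w$ is a standard Gaussian vector.

The running time is polynomial in $m$, $|\Omega|$ and $\log(1/p)$. We treat convex optimization and sampling as exact. Polynomially many bits of precision change the bounds below by less than $e^{-|E|}$, which their constants absorb.

Several ingredients are known. Splitting one noisy bit into independent noisier bits appears in [16, 17]. The analysis of (3) by Grothendieck's inequality follows Guédon and Vershynin [18], and its stability is the usual effect of strong convexity [19]. The levels are the strong components of Benczúr and Karger [20], and averaging over a tree packing is familiar from [21]. Step 4 is Goemans–Williamson rounding [22]. Cleaning an instance before rounding it is also the strategy of [11, 12]. The new ingredient is Algorithm 1, which halves the number of unsettled edges while multiplying earlier errors only by a constant.

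### Performance analysis of RelayHap

All proofs are in Additional file 1, included below.

**Theorem 1** *There are absolute constants $C\geq1$ and $c\in(0,1]$ such that the following hold for every layout and every $p\in(0,1/4]$.*

*(a) For all haplotypes and read origins, the output of RelayHap satisfies*
$$\mathbb E\,\mathrm{err}(\hat{\mathbf h})\le C\,\Phi(c).$$

*(b) If the $h_j$ and $u_i$ are independent uniform signs, then every estimator $\mathbf g$, whatever its running time, satisfies*
$$\mathbb E\,\mathrm{err}(\mathbf g)\ge\tfrac12\Phi(1).$$

Let $\varepsilon^*$ be the smallest value of $\mathbb E\,\mathrm{err}/|\Omega|$ over all estimators in (b). The *$K$-fold layout* repeats each $\Omega_i$ a total of $K$ times, with independent sequencing errors.

**Corollary 1** *For every layout and every $p\in(0,1/4]$, the expected local phasing error per entry of RelayHap is at most $C(2\varepsilon^*)^c$. There is an absolute constant $K$ such that on the $K$-fold layout it is at most $\varepsilon^*$.*

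**Remark 1** The bound is a sum of local terms, so a poorly covered region contributes only its own terms. It cannot hold for each pair separately. Two SNPs can have large linkage through a chain of reads so long that it carries almost no information. Theorem 1 shows that such pairs never dominate the sum.

**Theorem 2** *The absolute constants can be chosen so that, for every layout, every $p\in(0,1/4]$, and all haplotypes and read origins,*
$$\mathbb E\,\mathrm{MEC}(\hat{\mathbf h})\le\mathbb E\,\mathrm{OPT}+C\min\{\Phi(c),m\}.\tag{5}$$
*If $\Delta(S)\ge\lambda$ for all nonempty $S\subsetneq[m]$, and $\lambda$ exceeds an absolute constant, then*
$$\mathbb E\,\mathrm{MEC}(\hat{\mathbf h})\le(1+p^{c\lambda/2})\,\mathbb E\,\mathrm{OPT}.\tag{6}$$
*If $\varphi=\min_{0<|S|\le m/2}\Delta(S)/|S|$ is positive, then*
$$\mathbb E\,\mathrm{CPR}(\hat{\mathbf h})\ge1-\frac{C\,\Phi(c)}{\varphi m}.\tag{7}$$

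**Remark 2** Since $\mathbb E\,\mathrm{OPT}\le p|\Omega|$, inequality (5) gives a diploid MEC bound of the form in [4] without assumptions on the layout. In our narrower noise model, it also removes both the factor $1+\delta$ and the logarithms of [12].

The upper bounds rest on the following result for sign recovery on graphs. For an edge $e$, let $\lambda_e$ be the size of a smallest cut separating its ends.

**Theorem 3** *For each $\theta\in(0,1]$ there are $C_\theta,c_\theta>0$ such that, on every loopless multigraph with observations (2), Steps 2–4 return $\hat{\mathbf h}$ with*
$$\mathbb E\,|\{e=jj':\hat h_j\hat h_{j'}\ne h_jh_{j'}\}|\le C_\theta\sum_{e\in E}\exp(-c_\theta\lambda_e).$$

The proof balances two factors of $t$. One wrong sign on a connecting walk can corrupt $2t$ observations. However, a random tree contains only an $O(1/t)$ fraction of the wrong signs. A round therefore multiplies the old errors by a constant and adds new errors at rate $e^{-\Omega(t)}$. After a small multiple of $t$ rounds, the wrong edges and the unsettled edges are both exponentially rare.

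## Results and discussion

### The diploid case

Suppose that every bipartition of the SNPs is spanned by at least $\lambda$ reads. Then $\Phi(c)\le p^{c\lambda}|\Omega|$. The local error per entry, and the relative excess of the MEC score over the optimum, decay exponentially in $\lambda$. Neither bound depends on the haplotype length. This covers any mixture of contiguous, paired-end and long-range reads with that connectivity.

If $\varphi$ is at least a constant fraction of the mean coverage $|\Omega|/m$, then (7) gives $\mathbb E(1-\mathrm{CPR})=O(p^{c\varphi})$. For layouts with poor expansion, (7) can be weak, and we do not claim that it is optimal.

### The polyploid case

For $k$ haplotypes, define
$$\mathrm{err}=\sum_i\min_{\tau}\frac1k\sum_{l=1}^k|\{j\in\Omega_i:\hat h_{\tau(l),j}\ne h_{l,j}\}|,$$
where $\tau$ ranges over the permutations of $[k]$. For a heterozygous diploid this is the earlier definition. A biallelic SNP is *simplex* if exactly one haplotype carries its alternative allele.

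**Theorem 4** *For each $k\ge3$ there is $\gamma_k>0$ with the following property. Fix $K\ge1$ and $p\in[0,1/4]$. Consider $K$-fold layouts of two-SNP reads, with simplex SNPs and independent uniform read origins. Exhaustive search attains $\mathbb E\,\mathrm{err}\le2e^{-K/(32k^2)}|\Omega|$ on all such instances. Unless NP = RP, no randomized polynomial-time algorithm attains $\mathbb E\,\mathrm{err}\le\gamma_k|\Omega|$ on all of them.*

A polyploid guarantee must therefore restrict the layout or the haplotypes, as [4] does.

## Conclusion

For heterozygous diploids with independent errors of known rate at most $1/4$, minimum cuts govern the best local phasing error on every layout. A polynomial-time algorithm matches that error with a constant factor more coverage.

The constants in our proofs are large, and we make no claim about practical performance. It remains open whether the coverage factor can be brought down to $1+o(1)$. It is also open whether a similar comparison with the Bayes-optimal method holds for the CPR on layouts without expansion.

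## Additional file 1: Proofs

### Splitting the observations

**Lemma 1** *Observations with the law (2) can be generated from the reads, with $\theta>0$ an absolute constant.*

*Proof.* Fix a rational $p'<1/2$ with $((1-p')/p')^d\le3$. Let $P_\pm$ be the law of $bd$ independent copies of the sign $\pm1$, each flipped with probability $p'$. The likelihood ratios between $P_+$ and $P_-$ are at most $3^b\le(1-p)/p$. Hence
$$P'_\pm=\frac{(1-p)P_\pm-pP_\mp}{1-2p}$$
are probability distributions, and $(1-p)P'_\pm+pP'_\mp=P_\pm$. They are exchangeable, so they can be sampled efficiently.

For each entry, draw a sample from $P'_{R_{ij}}$. This yields $bd$ independent copies of $u_ih_j$ with flip probability $p'$. For each edge $jj'$ placed on read $i$, multiply an unused copy from entry $(i,j)$ by an unused copy from entry $(i,j')$. The origin $u_i$ cancels, which gives (2) with $\theta=(1-2p')^2$. ∎

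### The vote

**Lemma 2** *Let $Q$ have $N$ vertices and edge set $U$, with $|U|\ge DsN$. From $Q$ alone, one can choose in randomized polynomial time a partition $U_1,\dots,U_s$ and a set $F\subseteq U$ with $|F|\ge|U|/2$ such that the following holds.*

*Let $y^\circ_e=x_gx_{g'}\xi_e$ for $e=gg'$. Here the $x_g$ are fixed signs, and the $\xi_e$ are independent signs of mean $\theta$, independent of the choices above. Let $y'$ be any sign vector that differs from $y^\circ$ in at most $w$ places, where $y'$ and $w$ may depend on everything. Then*
$$\mathbb E\,|\{gg'\in F:x_gx_{g'}\bar z_{gg'}(y')\le0\}|\le2e^{-s/32}|U|+\frac{512}\theta\,\mathbb Ew .$$

*Proof.* The maximizer in (3) is unique. Multiplying each coordinate $gg'$ by $x_gx_{g'}$ preserves $\mathcal K$ and the norm. We may therefore assume that all $x_g=1$, so that $y^\circ=\xi$.

*Average accuracy.* Assign the edges to the $s$ classes independently and uniformly. Fix $l$ and put $z=z^l(\xi)$. Comparison with the all-ones vector in (3) gives
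$$s\sum_{e\in U_l}\xi_e(1-z_e)\le\mu|U|.$$
Write $s\,\xi_e\mathbf 1\{e\in U_l\}=\theta+\zeta_e$. The $\zeta_e$ are independent and centered, with $|\zeta_e|\le2s$ and $\mathbb E\zeta_e^2\le s$. Orient the edges arbitrarily. Grothendieck's inequality, whose constant is less than 2, gives
$$\sup_{z'\in\mathcal K}\Big|\sum_e\zeta_ez'_e\Big|\le2\Gamma,\qquad \Gamma=\max_{\alpha,\alpha'\in\{\pm1\}^N}\sum_{e=gg'}\zeta_e\alpha_g\alpha'_{g'} .$$
Consequently $\theta\sum_e(1-z_e)\le\mu|U|+4\Gamma$.

For $\eta=1/(s\sqrt D)$ we have $|\eta\zeta_e|\le1$, so $\mathbb Ee^{\pm\eta\zeta_e}\le e^{\eta^2s}$. The exponential-moment bound for a maximum of $4^N$ variables gives
$$\mathbb E\Gamma\le\frac{N\ln4}\eta+\eta s|U|\le\frac{3|U|}{\sqrt D}.$$
By the choice of $\mu$ and $D$, we obtain $\mathbb E\sum_e(1-z_e)\le|U|/8$.

*Selection.* Let $a_e=\mathbb E[1-\bar z_e(\xi)\mid U_1,\dots,U_s]\ge0$. By Markov's inequality, a random partition has $\sum_ea_e\le3|U|/16$ with probability at least $1/3$. In that case at least half of the edges have $a_e\le3/8$.

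Draw $O(s)$ partitions. For each, estimate all $a_e$ by simulating $\xi$. Accept the first partition for which at least half of the estimates are at most $7/16$, and let $F$ consist of those edges. If none is accepted, take the last partition and $F=U$.

By Hoeffding's inequality, polynomially many simulations suffice for the following to hold with probability at least $1-e^{-s/32}$: all estimates are within $1/16$ of their targets, and a partition is accepted. On this event, $a_e\le1/2$ for every $e\in F$.

*Concentration.* Condition on such an outcome of the selection. The vectors $z^l(\xi)$ depend on disjoint sets of signs, so they are independent. For $e\in F$, the mean of $\bar z_e(\xi)$ is at least $1/2$. Hoeffding's inequality gives $\Pr(\bar z_e(\xi)\le1/4)\le e^{-s/32}$. Allowing for failure of the selection, the expected number of $e\in F$ with $\bar z_e(\xi)\le1/4$ is at most $2e^{-s/32}|U|$.

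*Stability.* Suppose that $y'$ and $\xi$ differ in $w_l$ places of $U_l$. Put $z=z^l(\xi)$ and $z'=z^l(y')$. By strong concavity, each of $z,z'$ beats the other in its own objective by at least $\mu\|z-z'\|^2$. Adding the two inequalities gives
$$2\mu\|z-z'\|^2\le s\sum_{e\in U_l}(\xi_e-y'_e)(z_e-z'_e)\le4sw_l .$$
By convexity, $\|\bar z(\xi)-\bar z(y')\|^2\le2w/\mu$. Hence at most $32w/\mu=512w/\theta$ coordinates move by $1/4$ or more. This bound holds for every realization, and adding it to the preceding one proves the lemma. ∎

### Settling one part

**Lemma 3** *Suppose that a part has $t=Mr$ edge-disjoint spanning trees. Initially let $U_0$ be its set of unsettled edges, chosen independently of the observations, and let $W_0$ of its settled signs be wrong. These signs may depend arbitrarily on the observations. After $r$ rounds and the arbitrary settling of what remains, the number $W$ of wrong signs in the part satisfies*
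$$\mathbb EW\le A^r\,\mathbb EW_0+2^{1-r}|U_0|.$$

*Proof.* The unsettled sets, trees, groups, partitions and selected sets depend only on the graph and on the algorithm's own random choices. They are therefore independent of the $\xi_e$.

Consider a round that starts with unsettled set $U$ and $W'$ wrong signs. In either branch of Algorithm 1, at least $t/2$ trees are eligible. The trees are edge-disjoint. So, given the past, the chosen tree contains at most $2W'/t$ wrong signs in expectation.

If $|U|<t/2$, the round creates at most $|U|\cdot2W'/t\le W'$ wrong signs in conditional expectation, and it settles every edge.

Now suppose that $|U|\ge t/2$. The forest $T\setminus U$ has at most $1+2|U|/t$ components. The number of groups is thus
$$N\le1+\frac{2|U|}t+\frac{2|U|}t\le\frac{6|U|}t,$$
so $|U|\ge DsN$.

Let $w$ count the edges of $U$ that have a wrong sign on one of their connecting walks. The walks of different groups use disjoint stretches of the closed walk, and each forest edge is traversed twice. One wrong sign therefore affects at most $2t$ ends. It follows that $\mathbb Ew\le4\,\mathbb EW'$.

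Let $x_g$ be the value of $\mathbf h$ at the root of group $g$. Take an edge $e\in U$ that is not counted by $w$, with ends $j,j'$ in groups $g,g'$. Then $\pi_e=x_gh_j\,x_{g'}h_{j'}$, and so $y'_e=x_gx_{g'}\xi_e$. If $e$ is selected and its vote equals $x_gx_{g'}$, it is settled correctly. By Lemma 2, the expected number of wrong signs after the round is at most
$$\mathbb EW'+\Big(1+\frac{512}\theta\Big)\mathbb Ew+2e^{-s/32}|U_0|\le A\,\mathbb EW'+(2A)^{-r}|U_0| .$$
Here we used $s=t/(6D)\ge32r\ln(4A)$.

After $r$ rounds the expected number of wrong signs is at most $A^r\mathbb EW_0+2^{-r}|U_0|$. Each round at least halves $|U|$, so at most $2^{-r}|U_0|$ edges remain to be settled arbitrarily. ∎

### Counting the levels

For $\gamma>0$, let $\Psi(\gamma)=\sum_{i\ge0}e^{-\gamma r_i}|E_i|$.

**Lemma 4** *There is a constant $C'$, depending only on $\gamma$ and $\theta$, such that*
$$\Psi(\gamma)\le C'\min\Big\{\sum_e\exp\Big(-\frac{\gamma\lambda_e}{8MB}\Big),\ |V|\Big\}.$$

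*Proof.* Fix $i\geq0$ and put $\kappa=2Mr_{i+1}$. Let $X\supseteq E_i$ be the set of edges joining different parts of $\mathcal P_{i+1}$.

Any union of $q$ parts spans at most $\kappa(q-1)$ edges of $X$. Indeed, if $q\ge2$, maximality gives a cut of the induced subgraph with fewer than $\kappa$ edges. Such a cut cannot split a part, so induction applies to both sides. In particular $|E_i|\le2Mr_{i+1}|V|$. Since $r_{i+1}\le B(r_i+1)$, summing over $i$ proves the second bound.

At most $|X|/(2\kappa)$ parts have more than $4\kappa$ boundary edges. Together they span at most $|X|/2$ edges of $X$. Every other edge of $X$ lies in a cut of size at most $4\kappa$. Therefore
$$|E_i|\le2\,|\{e:\lambda_e\le8MB(r_i+1)\}|.$$
Multiply by $e^{-\gamma r_i}$ and sum over $i$. An edge $e$ contributes only when $r_i\ge\lambda_e/(8MB)-1$. The $r_i$ are distinct integers, so a geometric series gives the first bound. ∎

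### Proof of Theorem 3

For $i\geq1$, let $\overline W_i$ be the expected number of wrong signs in $\bigcup_{l\ge i}E_l$. Summing Lemma 3 over the parts of $\mathcal P_i$ gives
$$\overline W_i\le A^{r_i}\overline W_{i+1}+2^{1-r_i}|E_i|.$$
We have $r_1+\dots+r_{l-1}\le r_l/(B-1)$ and $A^{1/(B-1)}\le\sqrt2$. Unrolling the recursion gives
$$\overline W_i\le2\sum_{l\ge i}2^{-r_l/2}|E_l| .$$
Since $\sum_{i\le l}2^{r_i/4}\le7\cdot2^{r_l/4}$, it follows that
$$\mathbb E\sum_{e\text{ wrong}}\omega_e\le\sum_{i\ge1}2^{r_i/4}\,\overline W_i\le14\sum_{l\ge1}2^{-r_l/4}|E_l|.\tag{8}$$

At the optimum of (4), put $\delta_e=(1-\sigma_e\langle v_j,v_{j'}\rangle)/2$. The true haplotype gives a feasible solution, so $\sum_e\omega_e\delta_e\le\sum_{e\text{ wrong}}\omega_e$. A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. Hence, given the signs $\sigma$,
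$$\Pr(\hat h_j\hat h_{j'}\ne\sigma_e)=\frac2\pi\arcsin\sqrt{\delta_e}\le\sqrt{\delta_e}\le\frac12\Big(\omega_e\delta_e+\frac1{\omega_e}\Big).$$

Let $\hat S=\{j:\hat h_j\ne h_j\}$. An edge of $\partial\hat S$ lies in $E_0$, or has a wrong settled sign, or has $\hat h_j\hat h_{j'}\ne\sigma_e$. Using $\omega_e\ge1$ and (8), we obtain
$$\mathbb E|\partial\hat S|\le|E_0|+\frac32\,\mathbb E\sum_{e\text{ wrong}}\omega_e+\frac12\sum_{e\notin E_0}\frac1{\omega_e}\le22\,\Psi\Big(\frac{\ln2}4\Big).\tag{9}$$
Lemma 4 completes the proof. ∎

### Proofs of Theorem 1 and Corollary 1

*(a)* By (1), $\mathrm{err}(\hat{\mathbf h})\le|\partial\hat S|/b$, and $\lambda_e\ge b\lambda(j,j')$ for $e=jj'$. Also $1/p<1+3^{b+1}\le10^b$, so $e^{-b}\le p^{1/3}$.

Before repetition, read $i$ contributes at most $d|\Omega_i|/2$ edges. Each of them is a uniformly random pair in $\Omega_i$. Thus, for any $a>0$,
$$\frac1b\,\mathbb E\sum_{e\in E}e^{-a\lambda_e}\le d\,\Phi(a/3).\tag{10}$$
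Lemma 1 and Theorem 3, applied conditionally on $G$, now give (a).

*(b)* Fix distinct $j,j'$ in a common read. Let $S$ attain $\lambda=\lambda(j,j')\ge1$. Flip $\mathbf h$ on $S$, and flip $u_i$ whenever $|\Omega_i\cap S|>|\Omega_i\setminus S|$. This involution preserves the prior, reverses $h_jh_{j'}$, and changes exactly $\lambda$ noiseless entries.

Under either of two paired configurations, every pattern on these $\lambda$ entries has probability at least $p^\lambda$. The other entries have the same law under both. So the two laws of the data have overlap at least $(2p)^\lambda$. Every estimator therefore misjudges $h_jh_{j'}$ with probability at least $(2p)^\lambda/2\ge p^\lambda$.

If an estimate is wrong on $q$ of the $L$ SNPs of a read, it misjudges $2q(L-q)\le2L\min\{q,L-q\}$ ordered pairs there. Dividing by $L$ and summing over the reads gives $\Phi(1)\le2\,\mathbb E\,\mathrm{err}$. ∎

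For Corollary 1, note that the coefficients in $\Phi$ sum to at most $|\Omega|$. Hölder's inequality and (b) give
$$\Phi(c)/|\Omega|\le(\Phi(1)/|\Omega|)^c\le(2\varepsilon^*)^c.$$
Passing to the $K$-fold layout multiplies both the linkages and the number of reads by $K$. For $cK\geq1$, the expected error per entry is then at most
$$C\,\Phi(cK)/|\Omega|\le C\,4^{1-cK}\,\Phi(1)/|\Omega|\le2C\,4^{1-cK}\varepsilon^* .$$
This is at most $\varepsilon^*$ for a large enough absolute constant $K$. ∎

### Proof of Theorem 2

We first show that an MEC minimizer is also accurate. Let $\mathbf h^S$ be $\mathbf h$ with its signs flipped on $S$.

**Lemma 5** *There is an absolute $c_1>0$ such that $\Pr(\mathrm{MEC}(\mathbf h^S)\le\mathrm{MEC}(\mathbf h))\le p^{c_1\Delta(S)}$ for every $S$.*

*Proof.* Consider a read with $q=\min\{|\Omega_i\cap S|,|\Omega_i\setminus S|\}\ge1$. Let $Y_1$ and $Y_2$ be the sums of $\xi_{ij}$ over $\Omega_i\cap S$ and $\Omega_i\setminus S$. The contribution of this read to $\mathrm{MEC}(\mathbf h^S)-\mathrm{MEC}(\mathbf h)$ is
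$$X=\tfrac12\big(|Y_1+Y_2|-|Y_1-Y_2|\big)=\operatorname{sign}(Y_1Y_2)\min\{|Y_1|,|Y_2|\}.$$
Put $\beta=\frac12\ln\frac{1-p}p\geq\frac12\ln3$ and $\nu=\mathbb Ee^{-\beta\xi_{ij}}=2\sqrt{p(1-p)}$. For $p\le1/4$ we have $\nu\le p^{1/10}$. Since $X\ge\min\{Y_1,Y_2\}$, we get $\mathbb Ee^{-\beta X}\le2\nu^q$. Jensen's inequality gives
$$\mathbb Ee^{-\beta X/3}\le(2\nu^q)^{1/3}.$$

We need a second bound when $\nu^q$ is not small. Negating all the noise signs of the read leaves $X$ unchanged. We may thus compute with the symmetrized law, in which a sign pattern has weight proportional to $\cosh(\beta(Y_1+Y_2))$.

Negating the signs on $\Omega_i\cap S$ maps the patterns with $X=x>0$ bijectively to those with $X=-x$. It divides their weights by at least $\cosh(2\beta x)\ge e^{2\beta x/3}$. Hence
$$\mathbb E\big[e^{-\beta X/3}\ \big|\ |X|=x\big]\le1/\cosh(\beta x/3).$$
Each of $Y_1,Y_2$ vanishes with probability at most $1/2$, so $\Pr(X\ne0)\ge1/4$. It follows that $\mathbb Ee^{-\beta X/3}\le\rho$ for an absolute $\rho<1$.

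Use the first bound if $\nu^q\le1/4$, and the second otherwise. In both cases $\mathbb Ee^{-\beta X/3}\le p^{c_1q}$ for an absolute $c_1>0$. Reads with $q=0$ contribute nothing. Independence of the reads and Markov's inequality finish the proof. ∎

Condition on $G$. Each read lies within one component of $G$, so the MEC score of $\mathbf h^S$ depends on $S$ only through the cut $\partial S$. By (1) and $p\le3^{-b}$, the probability in Lemma 5 is at most $e^{-2\gamma|\partial S|}$, where $\gamma=c_1\ln3/(2d)$.

Let $\mathbf h^{S^*}$ be an MEC minimizer. Summing over distinct cuts gives
$$\mathbb Ee^{\gamma|\partial S^*|}\le Z:=\sum_{\partial S}e^{-\gamma|\partial S|}.$$
By Jensen's inequality, $\mathbb E|\partial S^*|\le\gamma^{-1}\ln Z$.

To bound $Z$, build a random maximal forest $T$ of $G$ from the highest level down. In each nonsingleton part of $\mathcal P_i$, choose one of its $Mr_i$ trees uniformly. Use edges of that tree to extend the current forest to a spanning tree of the part. The added edges lie in $E_i$. Finally, complete the forest with edges of $E_0$.

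Then $\Pr(e\in T)\le1/t_e$, where $t_e=\max\{1,Mr_i\}$ for $e\in E_i$. Thus $|\partial S|\ge\mathbb E_T\sum_{e\in T\cap\partial S}t_e$. For fixed $T$, the map $\partial S\mapsto T\cap\partial S$ is a bijection from cuts to subsets of $T$. Convexity of the logarithm of a sum of exponentials now gives
$$\ln Z\le\mathbb E_T\sum_{e\in T}\ln(1+e^{-\gamma t_e})\le\Psi(\gamma).$$

Combine this bound and (9) with (1), Lemma 4 and (10). After adjusting the absolute constants,
$$\mathbb E\,\mathrm{err}(\hat{\mathbf h})+\mathbb E\,\mathrm{err}(\mathbf h^{S^*})\le C\min\{\Phi(c),m\}.$$
The triangle inequality on each read gives $|\mathrm{MEC}(\mathbf g)-\mathrm{MEC}(\mathbf h)|\le\mathrm{err}(\mathbf g)$ for all $\mathbf g$. This proves (5).

For (6), choose at least $|\Omega_i|/3$ disjoint pairs of entries in each read. A pair with exactly one error forces a correction under either choice of origin. Hence $\mathbb E\,\mathrm{MEC}(\mathbf h)\ge\frac23p(1-p)|\Omega|\ge p|\Omega|/2$. Since $\Phi(c)\le p^{c\lambda}|\Omega|$, we get $\mathbb E\,\mathrm{OPT}\ge p|\Omega|/4$ once $\lambda$ exceeds an absolute constant. By (5), the ratio is at most $1+4Cp^{c\lambda-1}$. This is at most $1+p^{c\lambda/2}$ after increasing that constant.

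Finally, $1-\mathrm{CPR}\le\mathrm{err}/(\varphi m)$ by the definition of $\varphi$, which gives (7). ∎

### Proof of Theorem 4

The layout is a $K$-fold copy of a graph on the SNPs. Color each SNP by the haplotype that carries its alternative allele, which we write as 1. Up to a permutation, the haplotypes on an edge are determined by whether its ends have the same color.

The probability of reading $(1,1)$ differs between these two cases by $(1-2p)^2/k\ge1/(4k)$. By Hoeffding's inequality, the $K$ reads on an edge decide between them with error at most $e^{-K/(32k^2)}$.

Choose a coloring that agrees with as many of these decisions as possible. The number of edges on which it misjudges equality of colors is at most twice the number of wrong decisions. Each such edge contributes at most $2K$ to err. This proves the first claim.

For the second claim we use the following result [23]. For each $k\ge3$ there is $\delta_k>0$ such that it is NP-hard to distinguish $k$-colorable graphs from graphs in which every $k$-coloring leaves at least a $\delta_k$ fraction of the edges monochromatic.

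Suppose that the haplotypes come from a proper coloring. Each noiseless read is then $(1,0)$ or $(0,1)$ with probability $1/k$ each, and $(0,0)$ otherwise. This law does not depend on the coloring, so the noisy reads can be simulated from the graph alone.

Run the supposed algorithm on the simulated reads. Color each SNP by the first output haplotype with allele 1 there, or arbitrarily if there is none. Every monochromatic edge contributes at least $K/k$ to err. The expected fraction of monochromatic edges is therefore at most $2k\gamma_k$.

Take $\gamma_k=\delta_k/(4k)$. On a $k$-colorable graph, Markov's inequality shows that the monochromatic fraction is below $\delta_k$ with probability at least $1/2$. On a graph of the other kind this never happens. Hence NP = RP. ∎
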